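# Implicit Intermediate Supervision Is Universal: End-to-End SGD Learns Every Circuit from One Label per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought supervision makes every efficiently computable function learnable, but it needs examples annotated with a whole computation. We prove that a mixture of tasks is enough. Each example consists of a fresh input and the value of one gate of an unknown circuit. We show that SGD on a deep residual network, trained end to end from zero initialization, learns all the gates in polynomial time. This holds for every circuit of fan-in two, at any depth and under any input distribution. The order of the tasks is unknown, labels may be noisy, and unlearnable tasks may be mixed in. The main obstacle is that errors can double at each level of the circuit. We remove it with one label-free term in the loss, which is symmetric in the tasks. For prefix parities, LEGO and single-variable code interpretation, we prove that plain cross-entropy already suffices.

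## 1 Introduction

Learning a circuit from its inputs and outputs is intractable if one-way functions exist (Valiant, 1984; Goldreich et al., 1986). It becomes easy with Chain-of-Thought (CoT) supervision, because each step can be fitted to the true values of the earlier steps (Wies et al., 2023; Malach, 2023).

Anonymous (2023) proposed that such curated data can be replaced by *implicit* supervision. If easy tasks are present in the training mixture, a feed-forward network may use its own solutions to them as steps toward harder tasks. They proved this for one pair of tasks, Sum and Parity, on uniform inputs. They also observed it experimentally in longer computations. This raises the question of whether the mechanism works for every computation.

Depth is the difficulty. In a mixture, the learner need never see a gate and its arguments labeled on the same input, so it must rely on its own predictions of the arguments. If these have errors $\epsilon_1$ and $\epsilon_2$, even the correct gate can have error $\epsilon_1+\epsilon_2$. The obvious induction therefore loses a factor of $2^{\text{depth}}$. Joint training adds a second difficulty, since gradients from unsolved tasks keep changing the computation of solved ones.

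We overcome both difficulties. Our network uses labels only in the loss. It has no teacher forcing, curriculum or layerwise schedule, and it uses each example once.

### 1.1 Contributions

1. We prove that end-to-end SGD learns every circuit from a mixture of its gates, with one label per example, in polynomial time (Theorem 1).
2. We give an explanation that does not depend on the optimizer. Under our loss, a predictor that cannot be improved locally is accurate on every gate, with no exponential loss in the depth (Lemma 2).
3. We show that plain cross-entropy suffices when each step uses one earlier fact, even if the order of the steps changes with the input (Theorem 4).

### 1.2 Related Work

**Explicit Supervision.** The universality results of Wies et al. (2023), Malach (2023) and Joshi et al. (2025) train on complete traces. Tsilivis et al. (2026) and Huang et al. (2026) prove that transformers can internalize a CoT for parity. They start from complete traces and remove them in stages.

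**Learning from Easy to Hard.** The closest result for neural networks is due to Daniely (2026). He shows that residual networks learn label hierarchies of polynomial depth, with layerwise training and all labels on every example. He also raises the problem of examples that carry just one of their positive labels. We treat the related model in which an example answers one yes/no question, and we train all layers together. His hierarchies allow threshold gates of unbounded fan-in, which ours do not. Wang et al. (2025) analyze transformers trained on an easy-to-hard mixture for one family of targets, compositions of permutations.

Rivest & Sloan (1988) gave a special-purpose algorithm that learns a circuit from an ordered sequence of lessons, one per gate. It keeps every consistent candidate for each gate and abstains when candidates disagree. Polynomial-time learnability from per-gate examples is thus their result, as is the idea that abstention stops errors from growing. Our result is that gradient descent on one fixed objective achieves this. Abbe & Sandon (2020) make SGD emulate any efficient learner by encoding that learner in the network and its initial weights. Our layers have identical structure and start at zero, and the analysis uses only descent and approximate stationarity.

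**Tools.** Our optimization lemma is a quantitative, discrete form of the conservation of the Hamiltonian in regularized residual networks (Owhadi, 2020; Jacot & Kaiser, 2025). Błasiok et al. (2023) deduce calibration from optimality under post-processing, and we reason in the same spirit. Networks that are 1-Lipschitz in $\ell_\infty$ appear in Anil et al. (2019). Our extra loss term combines entropy minimization (Grandvalet & Bengio, 2004) with learned task weights (Kendall et al., 2018). The correction for label noise is that of Natarajan et al. (2013).

## 2 Theory

We define the mixture and the learner, and then state the results. All proofs are in Appendix A. Running time counts operations on real numbers.

### 2.1 Data Distributions

Let $\mathcal X=\{\pm1\}^d$. There are $n$ tasks, and $\mathcal D$ is a distribution over pairs $(x,y)\in\mathcal X\times\{\pm1\}^n$.

**Circuit.** Some $N\le n$ of the tasks are *gates*. For the analysis we number them $1,\dots,N$, so that each $y_j$ with $j\le N$ is a fixed Boolean function of two of the variables $x_1,\dots,x_d,y_1,\dots,y_{j-1}$. The tasks among these two variables are the *parents* of $j$. The other tasks and the distribution of $x$ are arbitrary.

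**Mixture.** An example $(x,j,\tilde y)$ is generated in three steps.

- Draw $(x,y)\sim\mathcal D$.
- Draw one task $j$ with probability $\pi_j(x)$. We assume $\pi_j(x)\ge p$ for every gate $j$ and every $x$.
- Obtain $\tilde y$ by flipping $y_j$ independently with probability $\nu<1/2$.

The learner knows $d,n,p$ and $\nu$. It does not know $\pi$, which tasks are gates, their order, or their wiring.

### 2.2 Network Architecture and Training

The hidden state is a vector $h\in\mathbb R^n$, with one logit per task. A *literal* is a signed index $a=\pm i$. We write $h_a=\pm h_i$, $y_a=\pm y_i$ and $e_a=\pm e_i$, and call $a$ *true* if $y_a=1$. The activation is the smooth ramp

$$\sigma(z)=\begin{cases}0&z\le0,\\ z^2/2&0\le z\le1,\\ 1-(2-z)^2/2&1\le z\le 2,\\ 1&z\ge2.\end{cases}$$

Fix a positive integer $B$ and a set $\Phi$ of features $\mathcal X\to\{0,1\}$. A *unit* consists of a feature $\phi\in\Phi$, a *conclusion* literal $b$, a *cap* $c$, and a set $A$ of at most two *premises* $(a,\kappa)$. Here $a$ is a literal, and the cap $c$ and the *offsets* $\kappa$ are integers in $[-B,B]$. The unit has value $u$ and output $v$ given by

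$$u(x,h)=\phi(x)\,\sigma(c-h_b)\prod_{(a,\kappa)\in A}\sigma(h_a-h_b-\kappa),\qquad v(x,h)=u(x,h)\,e_b .$$

Every layer contains all $K=O(|\Phi|n^3B^3)$ units. With trainable weights $w_{l,k}\ge0$, the network computes

$$h^{(0)}=0,\qquad h^{(l)}=h^{(l-1)}+\sum_{k=1}^K w_{l,k}\,v_k(x,h^{(l-1)}),\qquad h_w(x)=h^{(L)} .$$

Its answer to task $j$ is the sign of the $j$-th coordinate.

We also train one scalar $s_i\in\mathbb R$ per task. The loss of an output $h$ on the example $(x,j,\tilde y)$ is

$$\log\Big(2\cosh\frac{h_j}2\Big)-\frac{\tilde y\,h_j}{2(1-2\nu)}\;+\;\alpha\Big[\log\Big(1+\sum_{i=1}^n\frac{e^{s_i}}{\cosh h_i}\Big)-\beta\sum_{i=1}^n s_i\Big].\tag{1}$$

Averaged over the noise, the first two terms are the cross-entropy $\log(1+e^{-y_jh_j})$. The bracket uses no label. It treats $s_i$ as a target for the confidence $|h_i|$, rewards high targets, and charges each example a soft maximum of its shortfalls $s_i-|h_i|$.

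Let $\mathcal L(h,s)$ be the expectation of (1) for a predictor $h:\mathcal X\to\mathbb R^n$. We minimize

$$F(w,s)=\mathcal L(h_w,s)+\tfrac\lambda2\|w\|_2^2$$

by mini-batch SGD with backpropagation, starting from $w=0$ and $s=0$. Each step uses fresh examples, updates all parameters with the same step size $\eta$, and resets negative entries of $w$ to zero. We return the first iterate whose update is no longer than a fixed tolerance.

### 2.3 Results

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, and let $\Phi$ consist of the conjunctions of at most two conditions of the form $x_i=\pm1$. There are hyperparameters, depending only on $d,n,p,\nu,\epsilon,\delta$, with the following property. For every circuit and mixture as in Section 2.1, with probability at least $1-\delta$, SGD returns a network $h$ satisfying*

$$\Pr_{(x,y)\sim\mathcal D}\big[\,y_jh_j(x)>0\text{ for every gate }j\,\big]\ge1-\epsilon .$$

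*The network size, batch size and number of steps are polynomial in $d$, $n$, $1/p$, $1/(1-2\nu)$, $1/\epsilon$ and $\log(1/\delta)$.*

The proof passes through a notion of local optimality. The *gain* of unit $k$ is the rate at which the loss falls when that unit is appended to the predictor:

$$\Gamma_k(h,s)=-\frac{d}{d\xi}\,\mathcal L\big(h+\xi\,v_k(\cdot,h(\cdot)),\,s\big)\Big|_{\xi=0}.$$

We call $(h,s)$ *$\tau$-saturated* if $h$ takes values in $[-B,B]^n$, every gain is at most $\tau$, and $|\partial\mathcal L/\partial s_i|\le\tau$ for every $i$. The central step is that an inverse-polynomial $\tau$ forces accuracy at every depth.

**Lemma 2.** *In the setting of Theorem 1, let*

$$\alpha=\frac p{32},\quad \beta=\frac{\epsilon}{8n},\quad \tau=\frac{\epsilon p^2}{10^6n^2},\quad \Delta=\lceil\log(1/\tau)\rceil,\quad B=n(n+2)(\Delta+2).$$

*If $(h,s)$ is $\tau$-saturated, then with probability at least $1-\epsilon$ we have $y_jh_j(x)>0$ for all gates $j$.*

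The bracket in (1) pushes task $j$ toward confidence in proportion to

$$q_j=\frac{e^{s_j}/\cosh h_j}{1+\sum_i e^{s_i}/\cosh h_i}.$$

Three properties of these weights drive the proof.

- If a parent of $j$ is much further below its target than $j$ is, then $q_j$ is negligible. A gate can therefore inherit its parent's uncertainty almost for free, although the loss does not know who the parents are.
- On each example, $\sum_jq_j\le1$. An example that contains a confident mistake is charged once in total, however many later gates it affects. This prevents the doubling.
- Stationarity in $s$ gives $\mathbb E\,q_j\approx\beta$ for every $j$. Each task receives the same total push, so unlearnable tasks cannot absorb it.

The second step is that training reaches a saturated pair.

**Lemma 3.** *Fix any $\Phi$ and $B$, and let $\alpha\in[0,1/2]$, $\beta\in[0,1/n]$ and $\tau,\delta\in(0,1)$. There is a choice of $L,\lambda,\eta$, batch size and tolerance such that, for every $\mathcal D$ and $\pi$, SGD returns a $\tau$-saturated pair $(h_w,s)$ with probability at least $1-\delta$. The depth, batch size and number of steps are polynomial in $K,B,n,1/\tau,1/(1-2\nu)$ and $\log(1/\delta)$.*

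For an important class of computations, the bracket in (1) is unnecessary. Let $\top$ be a symbol that is always true. An *implication* is a triple $(\phi,a,b)$, where $\phi\in\Phi$, $a$ is a literal or $\top$, and $b$ is a literal. It is *valid* if, almost surely, $b$ is true whenever $\phi(x)=1$ and $a$ is true. A literal is *derivable at $x$* if it can be reached from $\top$ by a chain of valid implications whose features equal $1$ at $x$.

**Theorem 4.** *Let $\Phi$ and $\mathcal D$ be arbitrary, and suppose each $\pi_j$ is a constant that is at least $p$. Take $\alpha=0$. For suitable hyperparameters, with probability at least $1-\delta$, SGD returns a network $h$ satisfying*

$$\Pr_x\big[\,h_b(x)>0\text{ for every literal }b\text{ derivable at }x\,\big]\ge1-\epsilon .$$

*All resources are polynomial in $|\Phi|,n,1/p,1/(1-2\nu),1/\epsilon$ and $\log(1/\delta)$.*

## 3 Examples

Theorem 4 applies to versions of the three problems studied by Anonymous (2023). The statements concern our architecture, and we report no experiments.

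**Parity Mixtures.** Let task $j$ be the parity of the relevant bits among $x_1,\dots,x_j$. Given $x_j$, the value of task $j-1$ implies the value of task $j$. Single-bit features therefore suffice, under any input distribution.

**LEGO.** The input is a shuffled chain of clauses such as $\texttt{f}=-\texttt{b}$ (Zhang et al., 2023). Let task $j$ be the value assigned in the $j$-th clause, and let $\Phi$ contain the conjunctions of at most three token indicators. Such a conjunction can state that clause $i$ assigns $\texttt b$, that clause $j$ reads $\texttt b$, and that clause $j$ has a minus sign. Hence every value is derivable. The order of inference changes from one input to the next, so this application uses no fixed hierarchy of tasks.

**Code Interpretation.** Take one task for each line and each possible value of the variable after that line. Let $\Phi$ contain the constant $1$ and the indicators of which instruction is on which line. The first line assigns a value, each value implies the next, and each value excludes the alternatives. The learner need not know what the instructions mean.

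## 4 Discussion

Theorem 1 shows that the mechanism proposed by Anonymous (2023) can teach any efficient computation. It suffices that each elementary step appears as a task with inverse-polynomial frequency. Nobody has to order the steps or label two of them on the same input.

The result has clear limits. The polynomials have high degree, and the network is deeper than the circuit, so we claim no saving in inference time. The units are products of fixed ramps, and only their output weights are trained. The noise rate must be known. We also do not know whether Theorem 1 remains true with $\alpha=0$.

## A Proofs

Write $\psi(z)=1/(1+e^{-z})$, and let $m_j=y_jh_j(x)$ be the margin of task $j$. Probabilities are over $(x,y)\sim\mathcal D$ unless they concern the run of SGD. Differentiating (1) shows that a unit $k$ with conclusion $b=\pm j$ has

$$\Gamma_k=\mathbb E[y_b\,f_j\,u_k],\qquad\text{where}\quad f_j=\pi_j(x)\,\psi(-m_j)+\alpha\,q_j\tanh m_j.\tag{2}$$

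It also gives $\partial\mathcal L/\partial s_i=\alpha(\mathbb E\,q_i-\beta)$.

### A.1 Saturated predictors are accurate

Fix the parameters of Lemma 2 and a $\tau$-saturated pair $(h,s)$. Put

$$H=\Delta+2,\qquad t_i=\lfloor s_i\rfloor,\qquad z_i=|m_i|-t_i .$$

Since $e^{|h|}/2\le\cosh h\le e^{|h|}$, we have $e^{-z_i}\le e^{s_i}/\cosh h_i\le6e^{-z_i}$. Therefore

$$q_j\le6\tau\quad\text{if } z_j\ge\Delta,\ \text{ or if } z_j-z_i\ge\Delta\text{ for some }i.\tag{3}$$

For every gate $j$ we will use three bounds:

$$f_j\ge\frac p4\ \text{ if }m_j\le1,\qquad \frac{\alpha q_j}2\le f_j\le2\ \text{ always},\qquad f_j\le\tau+\alpha q_j\ \text{ if }m_j\ge\Delta.\tag{4}$$

For the first, $f_j\ge p/2-\alpha$ when $m_j\le0$, and $f_j\ge p\,\psi(-1)$ when $0\le m_j\le1$. The lower bound in the second follows from the first and $\tanh1>1/2$. The upper bounds follow from $\psi(-z)\le\min(1,e^{-z})$.

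**Lemma 5.** *For every task $i$, we have $\beta/2\le\mathbb E\,q_i\le2\beta$ and $s_i<B$. The event $\mathcal U=\{|h_i|\le s_i\text{ for some }i\}$ has probability at most $\epsilon/2$.*

*Proof.* Saturation gives $|\mathbb E\,q_i-\beta|\le\tau/\alpha\le\beta/2$. On $\mathcal U$, some term $e^{s_i}/\cosh h_i$ is at least $1$, so $\sum_iq_i\ge1/2$. Markov's inequality gives $\Pr[\mathcal U]\le4n\beta=\epsilon/2$. If some $s_i\ge B$, then $\mathcal U$ would have probability one. ∎

**Tests.** Fix a gate $j$, a cap $c$, and an offset $\kappa_i$ for each parent $i$. Each of the four rows of the gate's truth table defines a unit with cap $c$:

- its feature checks the values that the row assigns to input bits;
- its premises are the literals that the row assigns to parents, with offsets $\kappa_i$;
- its conclusion is the literal $\pm j$ that the row outputs.

On a given example, exactly one row describes the true arguments. Let $u^*$ be the value of its unit. Let $\mathcal M$ be the event that one of the four units has a false conclusion and a nonzero value. Adding the four gains in (2), and using $f_j\ge0$, gives

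$$\mathbb E[f_ju^*]\le4\tau+4\,\mathbb E[f_j\mathbf 1_{\mathcal M}].\tag{5}$$

The literals of the true row are all true, so

$$u^*=1\quad\text{if } m_j\le c-2\text{ and }m_i-m_j\ge\kappa_i+2\text{ for every parent }i.\tag{6}$$

Now consider a unit with a false conclusion $b$ and a nonzero value. Its feature equals $1$, so it must have a false premise $a$, on some parent $i$. Then $h_b=-m_j$ and $h_a=-m_i$. All its factors are positive, so

$$\text{on }\mathcal M:\quad m_j>-c,\ \text{ and }\ m_j-m_i>\kappa_i\text{ for some parent }i.\tag{7}$$

We apply two tests. The first shows that confident mistakes are rare.

**Lemma 6.** *Let $0\le k\le N$. Let $S\ge nH$ be an integer with $S\le t_i$ for all $i\le k$, and put $\theta_i=t_i-S+iH$. Then the event*

$$\mathcal E=\{m_i<-\theta_i\text{ for some }i\le k\}$$

*has probability at most $96n\tau/p$.*

*Proof.* Note that $H\le\theta_i\le t_i\le B$. For $j\le k$, use the test with

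$$c=2-\theta_j,\qquad \kappa_i=\theta_j-\theta_i-2 .$$

These are integers in $[-B,B]$.

Let $\mathcal E_j$ be the event that $j$ is the first index with $m_j<-\theta_j$. On $\mathcal E_j$, each parent satisfies $m_i-m_j>\theta_j-\theta_i$. Hence $u^*=1$ by (6), and $f_j\ge p/4$ by (4).

On $\mathcal M$, (7) gives $m_j>\theta_j-2\ge\Delta$, so $f_j\le\tau+\alpha q_j$. Suppose also that $\mathcal E$ fails, and let $i$ be the parent given by (7). We claim that $|m_j|-|m_i|>\kappa_i$. If $m_i\ge0$, this is (7). If $m_i<0$, it follows from $|m_i|\le\theta_i$ and $m_j>\theta_j-2$. Consequently

$$z_j-z_i>\kappa_i-t_j+t_i=(j-i)H-2\ge\Delta,$$

and $q_j\le6\tau$ by (3). Thus $f_j\le2\tau+\alpha q_j\mathbf 1_{\mathcal E}$ throughout $\mathcal M$.

Inequality (5) now gives

$$\tfrac p4\Pr[\mathcal E_j]\le12\tau+4\alpha\,\mathbb E[q_j\mathbf 1_{\mathcal E}].$$

Sum over $j\le k$. The events $\mathcal E_j$ partition $\mathcal E$, and $\sum_jq_j\le1$. Hence $\frac p4\Pr[\mathcal E]\le12n\tau+\frac p8\Pr[\mathcal E]$, which is the claim. ∎

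The second test shows that the confidence targets fall only additively along the circuit.

**Lemma 7.** *Every gate $j$ satisfies $t_j\ge B-j(n+1)H$.*

*Proof.* We use induction on $j$. Let $S=B-(j-1)(n+1)H$, which is at least $nH$. By the induction hypothesis, Lemma 6 applies with this $S$ and $k=j-1$. Take $\theta_i$ and $\mathcal E$ from that lemma.

Suppose that $t_j<S-(n+1)H$. Then every $i<j$ satisfies

$$t_i-t_j>\theta_i+2H.\tag{8}$$

Use the test with $c=B$ and $\kappa_i=\theta_i+\Delta$. These offsets are allowed, since $i\le n-1$ gives $\theta_i\le B-H$.

*The left side of (5).* Suppose that $\mathcal E$ fails and $q_j>6\tau$. By (3), $|m_j|<t_j+\Delta\le B-2$. By (3) and (8), each parent satisfies

$$|m_i|-|m_j|>t_i-t_j-\Delta>\theta_i+\Delta+2 .$$

In particular $|m_i|>\theta_i$, which outside $\mathcal E$ forces $m_i>0$. So $m_i-m_j\ge\kappa_i+2$, and $u^*=1$ by (6). With (4) and Lemma 5 we obtain

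$$\mathbb E[f_ju^*]\ge\frac\alpha2\,\mathbb E[q_ju^*]\ge\frac\alpha2\Big(\frac\beta2-6\tau-\Pr[\mathcal E]\Big).$$

*The right side of (5).* On $\mathcal M\setminus\mathcal E$, some parent satisfies $m_j>m_i+\theta_i+\Delta$ and $m_i\ge-\theta_i$. Then $m_j>\Delta$ and $|m_i|\le m_i+2\theta_i$, so $|m_j|-|m_i|>\Delta-\theta_i$. Adding (8) gives $z_j-z_i>\Delta$. By (3) and (4), $f_j\le2\tau$ on this event. Hence

$$\mathbb E[f_j\mathbf 1_{\mathcal M}]\le2\tau+2\Pr[\mathcal E].$$

Substituting both bounds into (5) yields

$$\frac{\epsilon p}{1024\,n}=\frac{\alpha\beta}4\le13\tau+9\Pr[\mathcal E]\le\frac{877\,n\tau}p=\frac{877}{10^6}\cdot\frac{\epsilon p}n .$$

This is false, since $877\cdot1024<10^6$. ∎

*Proof of Lemma 2.* By Lemma 7, every gate has $t_i\ge nH$. Apply Lemma 6 with $k=N$ and $S=nH$. Outside $\mathcal U\cup\mathcal E$, every gate satisfies both $|m_i|>s_i\ge\theta_i$ and $m_i\ge-\theta_i$, so $m_i>0$. The excluded event has probability at most $\epsilon/2+96n\tau/p\le\epsilon$. ∎

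### A.2 SGD finds a saturated predictor

We view a predictor as a point of the cube $\mathcal H=[-B,B]^{\mathcal X\times[n]}$, and each $v_k$ as a vector field on $\mathcal H$. For $\omega\in\mathbb R^K$, write $V_\omega=\sum_k\omega_kv_k$. Jacobians are denoted by $\partial$ and measured in the $\ell_\infty\to\ell_\infty$ norm. Let $\Lambda=B+n+1$. In this subsection, $O(\cdot)$ hides only absolute constants.

**Lemma 8.** *Under the assumptions of Lemma 3:*

1. *$\|v_k\|_\infty\le1$, $\|\partial v_k\|\le6$, and $\partial v_k$ is $36$-Lipschitz.*
2. *If $\omega\ge0$ and $\|\omega\|_1\le1/3$, then $h\mapsto h+V_\omega(h)$ maps $\mathcal H$ into itself, and its Jacobian has norm at most $1$.*
3. *$\|\nabla_h\mathcal L\|_1\le3/2$, and $\nabla_{(h,s)}\mathcal L$ is $O(1)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Moreover, $\mathcal L\ge\mathcal L(0,0)-\Lambda$ on $\mathcal H\times\mathbb R^n$.*

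*Proof.* Both $\sigma$ and $\sigma'$ are 1-Lipschitz with values in $[0,1]$. For fixed $x$, the gradient of a unit's value has the form $\sum_{r\le3}\gamma_r(\chi_r-e_b)$. Here each $\chi_r$ is zero or a signed basis vector, and each $\gamma_r$ is a 6-Lipschitz function with values in $[0,1]$. This proves part 1.

It also shows that row $j$ of $I+\partial V_\omega$ equals $(1-C)e_j$ plus a vector of $\ell_1$ norm at most $C$, for some $0\le C\le3\|\omega\|_1\le1$. So the row has $\ell_1$ norm at most $1$. Further, the layer raises any $h_b$ by at most $\|\omega\|_1\,\sigma(B-h_b)\le B-h_b$. This proves part 2.

For part 3, we have $\sum_j|f_j|\le1+\alpha$. The logarithm in the bracket of (1) is the log-sum-exp of $0$ and the numbers $s_i-\log\cosh h_i$. The entries of the gradient and Hessian of log-sum-exp have absolute sums at most $1$ and $2$. The first two derivatives of $\log\cosh$ and of the cross-entropy are bounded by $1$. The Lipschitz bound follows from the chain rule.

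Finally, let $\bar s=\max(0,s_1,\dots,s_n)$. The logarithm is at least $\bar s-B$, and $\beta\sum_is_i\le\bar s$. Thus $\mathcal L\ge-B$, while $\mathcal L(0,0)\le n+1$. ∎

Let $0<\rho\le1/3$ be a parameter, and set

$$\lambda=2K/\rho,\qquad L=\lceil\rho^{-3/2}\rceil,\qquad\Omega=[0,2/\lambda]^{L\times K}.$$

For $w\in\Omega$, each layer has $\|w_l\|_1\le\rho$. Backpropagation computes

$$\mu_L=-\nabla_h\mathcal L(h^{(L)},s),\qquad\mu_{l-1}=\big(I+\partial V_{w_l}(h^{(l-1)})\big)^{\!\top}\mu_l,$$

$$g_{l,k}:=-\frac{\partial\mathcal L(h_w,s)}{\partial w_{l,k}}=\big\langle\mu_l,v_k(h^{(l-1)})\big\rangle .$$

By Lemma 8, $\|\mu_l\|_1\le3/2$ and $\|g_l\|_\infty\le3/2$ at every depth. Write $g^+$ for the coordinatewise positive part. Stationarity of $F$ over $w\ge0$ means that $\lambda w_l=g_l^+$ for all $l$.

**Lemma 9.** *Suppose that $w\in\Omega$, $\lambda\|w\|_2^2\le2\Lambda$, and $\|\lambda w_l-g_l^+\|_\infty\le\rho$ for all $l$. Then every gain at $(h_w,s)$ is at most $O(\sqrt{K\Lambda}\,\rho^{1/4})$.*

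*Proof.* We show that $\|g_l^+\|_2$ barely grows with $l$. Let $d_l=g_{l+1}-g_l$. For every $\omega\in\mathbb R^K$,

$$\langle\omega,d_l\rangle=\Big\langle\mu_{l+1},\;V_\omega(h^{(l)})-V_\omega(h^{(l-1)})-\partial V_{w_{l+1}}(h^{(l)})\,V_\omega(h^{(l-1)})\Big\rangle.\tag{9}$$

The increment $\xi=h^{(l)}-h^{(l-1)}=V_{w_l}(h^{(l-1)})$ satisfies $\|\xi\|_\infty\le\rho$. Taking basis vectors for $\omega$ in (9) gives $\|d_l\|_\infty=O(\rho)$. Approximate stationarity then gives

$$\|w_{l+1}-w_l\|_1\le\frac K\lambda\big(\|d_l\|_\infty+2\rho\big)=O(\rho^2).$$

Next take $\omega=w_l$. By Taylor's theorem, the vector paired with $\mu_{l+1}$ in (9) equals $\partial V_{w_l-w_{l+1}}(h^{(l)})\,\xi$, up to an error of $O(\rho^3)$ in $\ell_\infty$. Hence $|\langle w_l,d_l\rangle|=O(\rho^3)$. Since $\lambda\rho=2K$,

$$|\langle g_l^+,d_l\rangle|\le\lambda|\langle w_l,d_l\rangle|+K\rho\|d_l\|_\infty=O(K\rho^2).$$

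It follows that

$$\|g_{l+1}^+\|_2^2\le\|g_l^++d_l\|_2^2\le\|g_l^+\|_2^2+O(K\rho^2).$$

On the other hand,

$$\sum_l\|g_l^+\|_2^2\le2\lambda^2\|w\|_2^2+2LK\rho^2\le4\lambda\Lambda+2LK\rho^2 .$$

Comparing the last layer with the average layer gives

$$\|g_L^+\|_2^2\le\frac{4\lambda\Lambda}L+O(LK\rho^2)=O(K\Lambda\sqrt\rho).$$

Finally, $\Gamma_k=\langle\mu_L,v_k(h^{(L)})\rangle\le g_{L,k}+O(\rho)$. ∎

*Proof of Lemma 3.* Take $\rho=c_0\tau^4/(K\Lambda)^2$. For a small absolute constant $c_0$, we have $\rho\le\min(\tau,1/3)$, and the bound of Lemma 9 is at most $\tau$. Let $Q=LK+n$ be the number of parameters.

**Claim 1:** On $\Omega\times\mathbb R^n$, $\nabla F$ is $M$-Lipschitz in $\ell_2$, for some $M$ with $\lambda\le M=\lambda+O(LQ)$.

Take two parameter vectors at $\ell_1$ distance $r$. The layers are nonexpansive, so corresponding hidden states differ by at most $r$ in $\ell_\infty$. By Lemma 8, $\mu_L$, $\nabla_s\mathcal L$ and each layer's Jacobian differ by $O(r)$. All Jacobians have norm at most $1$, so each $\mu_l$ differs by $O(Lr)$ in $\ell_1$. Hence every partial derivative of $\mathcal L(h_w,s)$ differs by $O(Lr)$. Converting to $\ell_2$ norms costs a factor of $Q$, which proves the claim.

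Set $\eta=1/M$ and $T=\lceil16\Lambda/(\eta\rho^2)\rceil+1$. Let the tolerance be $\eta\rho/2$ in $\ell_2$.

**Claim 2:** With a polynomial batch size, with probability at least $1-\delta$, the first $T$ iterates have $w\in\Omega$ and their gradient estimates have $\ell_2$ error at most $\rho/8$.

For $w\in\Omega$, nonexpansiveness bounds each partial derivative of (1) by $O(1/(1-2\nu))$. The estimates are unbiased. By Hoeffding's inequality and a union bound over coordinates, a batch of size

$$O\!\left(\frac{Q\log(2QT/\delta)}{\rho^2(1-2\nu)^2}\right)$$

has error at most $\rho/8$, except with probability $\delta/T$. In that case the estimate $\hat g$ of $g$ has entries at most $2$. The next weight vector $[(1-\eta\lambda)w+\eta\hat g]^+$ is then in $\Omega$. The claim follows by induction.

Assume the event of Claim 2. Let $\xi$ be an update and $\widehat\nabla F$ the estimated gradient. Projection onto a convex set gives $\langle\widehat\nabla F,\xi\rangle\le-\|\xi\|_2^2/\eta$. By Claim 1, the update changes $F$ by at most

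$$-\frac{\|\xi\|_2^2}{2\eta}+\frac\rho8\|\xi\|_2 .$$

If $\|\xi\|_2>\eta\rho/2$, this is less than $-\eta\rho^2/16$. Since $F$ can fall by at most $\Lambda$, SGD stops within $T$ steps. The returned iterate has $F\le F(0,0)$, and so $\lambda\|w\|_2^2\le2\Lambda$.

It remains to check stationarity. In a weight coordinate, the update is $\max(-w,\eta(\hat g-\lambda w))$, while $\hat g^+-\lambda w=\max(-\lambda w,\hat g-\lambda w)$. Since $\eta\lambda\le1$, the update has magnitude at least $\eta|\hat g^+-\lambda w|$. The stopping rule and Claim 2 therefore give $\|\lambda w_l-g_l^+\|_\infty\le\rho$. They also give $|\partial\mathcal L/\partial s_i|\le\rho\le\tau$. Lemma 9 completes the proof. ∎

### A.3 Proofs of the theorems

*Proof of Theorem 1.* Choose $\alpha,\beta,\tau,B$ as in Lemma 2. Then $1/\tau$, $B$ and $K=O(d^2n^3B^3)$ are polynomial. By Lemma 3, SGD returns a $\tau$-saturated pair with probability at least $1-\delta$. By Lemma 2, this pair has the required accuracy. ∎

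*Proof of Theorem 4.* Let $\tau=\epsilon p/(192n^5|\Phi|)$ and $B=\lceil\log(1/\tau)\rceil+2$. By Lemma 3, it suffices to consider a predictor $h$ whose gains are all at most $\tau$. Write $r_a=\psi(h_a)$ and $r_\top=1$, and let $I_a$ indicate that $a$ is true.

Fix a valid implication $(\phi,a,b)$ with $a\ne\top$ and $b=\pm j$. Let $W=\phi\,\sigma(h_a-h_b)$. By (2), the unit with feature $\phi$, conclusion $b$, cap $B$ and premise $(a,0)$ has gain

$$\pi_j\,\mathbb E\big[(I_b-r_b)\,\sigma(B-h_b)\,W\big].$$

The cap factor differs from $1$ only if $h_b>B-2$, and then $I_b-r_b\le\tau$. So $I_b-r_b\le(I_b-r_b)\,\sigma(B-h_b)+\tau$ always, which gives

$$\mathbb E[(I_b-r_b)W]\le2\tau/p .$$

The contrapositive unit, with conclusion $-a$ and premise $(-b,0)$, has the same $W$. It gives $\mathbb E[(r_a-I_a)W]\le2\tau/p$. Validity implies $(I_b-I_a)W\ge0$, so adding the two inequalities yields

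$$\mathbb E[(r_a-r_b)W]\le4\tau/p .$$

The integrand is nonnegative. If $\phi=1$ and $r_a-r_b\ge1/(4n)$, then $h_a-h_b\ge1/n$ and $W\ge1/(2n^2)$. Hence

$$\Pr\big[\phi=1\text{ and }r_a-r_b\ge1/(4n)\big]\le32n^3\tau/p .$$

For $a=\top$, the unit with no premise gives $\mathbb E[(1-r_b)\phi]\le2\tau/p$, and the same bound follows.

There are at most $6n^2|\Phi|$ implications. So with probability at least $1-\epsilon$, the value of $r$ drops by less than $1/(4n)$ along every valid implication whose feature equals $1$. A shortest derivation visits distinct true literals, so it has at most $n$ steps. Every derivable literal $b$ therefore has $r_b\ge3/4$, and so $h_b>0$. ∎
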